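\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,microtype}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ones}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tO}{\widetilde O}
\newcommand{\Lin}{L_{\mathrm{in}}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}
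\newcommand{\bM}{\mathbf M}
\newcommand{\bN}{\mathbf N}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bT}{\mathbf T}
\newcommand{\bW}{\mathbf W}
\newcommand{\bDelta}{\bm\Delta}
\newcommand{\hC}{\widehat{\mathbf C}}
\newcommand{\hN}{\widehat{\mathbf N}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\disc}{disc}

\title{The Koml\'os Problem in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Anand and Chen \cite{AC} showed that a rational $m\times n$ matrix
with columns in the Euclidean unit ball can be signed with discrepancy below
$99$ in $\tO(\Lin+n^\omega)$ expected bit operations. Here $\Lin$ is the length
of the input and $\omega$ is the matrix multiplication exponent. We give a
short, self-contained proof of their theorem, which also lowers the running time
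to $\tO(\Lin+n)$ on a random-access machine. The algorithm is a local search in
the spectral signing framework of Guo, Fang, and Lu \cite{GFLalg}. It decreases
one explicit function of the fractional coloring, whose main term comes from
raising an exponent slightly in the variational formula for a resolvent. After
this change, an elementary inequality controls a step that moves almost all
active coordinates at once, and polylogarithmically many steps suffice. We
compute each step by randomized coordinate descent. The proof uses no fast
matrix multiplication, numerical diagonalization, dynamic inverse maintenance,
or adaptive Gaussian sampling.
\end{abstract}

\section{Introduction}

The discrepancy of a matrix $\bA\in\R^{m\times n}$ measures how nearly its
columns can be made to cancel by a choice of signs:
\[
 \disc(\bA)=\min_{\eps\in\{-1,1\}^n}\norm{\bA\eps}_\infty .
\]
Koml\'os conjectured that $\disc(\bA)=O(1)$ whenever every column has Euclidean
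norm at most one. A special case is the conjecture of Beck and Fiala \cite{BF}
that set systems of maximum degree $t$ have discrepancy $O(\sqrt t)$. For many
years the best general bound was Banaszczyk's $O(\sqrt{\log n})$ \cite{Bana}.
Guo, Fang, and Lu \cite{GFLexist} proved the conjecture in 2026, and Karingula
and Lovett \cite{KL} gave an elementary proof.

Those proofs do not find the signs efficiently. Guo, Fang, and Lu
\cite{GFLalg} obtained a polynomial-time algorithm by a different method, called
spectral signing. Li \cite{Li} brought its discrepancy below $99$ and its
arithmetic cost to $\tO(mn+n^{\omega+2})$. Anand and Chen \cite{AC} then reached
matrix-multiplication time with the same constant. Their walk takes $\tO(n)$
steps, and much of their proof serves to make each step cheap and numerically
stable. We show that this work can be avoided by taking far fewer steps.

\subsection{Main Result}

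Write $\Lin$ for the number of bits in the input, which may be given densely or
as a list of nonzero entries. We count bit operations on a random-access machine
with fair random bits. The notation $\tO$ hides powers of $\log(2n)$.

\begin{theorem}\label{thm:main}
Given $\bA\in\mathbb Q^{m\times n}$ whose columns have Euclidean norm at most
$1$, Algorithm~\ref{alg:main} halts after $\tO(\Lin+n)$ expected bit operations.
Its output $\eps\in\{-1,1\}^n$ always satisfies $\norm{\bA\eps}_\infty\le98$.
\end{theorem}

\begin{remark}
Since $\omega\ge2$, this contains \cite[Theorem~1.1]{AC}. Beyond linear algebra
and calculus, the proof uses only Markov's and Hoeffding's inequalities. The
hidden constant and the power of the logarithm are very large, and we make no
claim of practical efficiency.
\end{remark}

\subsection{Proof Overview}

Spectral signing assigns each row a slack, which is a convex function of a
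fractional coloring $x\in[-1,1]^n$ while the set of active coordinates is fixed.
A row with little slack is protected by moving orthogonally to its gradient.
The rows are also combined in an entrywise nonnegative matrix $\bM$, with more
weight on rows of small slack. While $\norm{\bM}$ stays bounded, few rows need
protection and many directions remain free.

Anand and Chen control $\bM$ through
\[
 \ones^\top(b\bI-\bM)^{-1}\ones
 =\max_u\Bigl\{u^\top\bM u+2\cdot\ones^\top u-b\sum_ju_j^2\Bigr\}.
\]
The matrix $b\bI-\bM$ may be nearly singular, so they need a separate argument
that the curvature of this function is stable. We replace the last term by
$\frac2{2+\delta}\sum_ju_j^{2+\delta}$, with $\delta$ of order $1/\log n$. The
objective then falls away from its maximum with a relative gap of order $\delta$,
on the whole positive orthant. Completing a square now bounds the potential
after a step by an explicit quadratic in the step
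(Proposition~\ref{prop:step}). The bound holds whenever each slack, and each
distance to a face of the cube, changes by an inverse-polylogarithmic fraction.
One Frobenius norm estimate shows that the quadratic has many negative
directions.

We use all these directions at once. Applying a fixed power of a resolvent to
random signs gives a step that, with constant probability, uses up an
inverse-polylogarithmic fraction of the potential's range
(Section~\ref{sec:sampler}). We keep the step if the potential drops and the
slacks remain large enough. Only polylogarithmically many steps are kept, so
protection need only hold to inverse-polylogarithmic accuracy, and a mild
quadratic penalty enforces it. The resulting linear systems reduce to ones with
polylogarithmic diagonal entries and no eigenvalue below one. Coordinate descent
solves these in nearly linear time (Section~\ref{sec:time}).

We also simplify the rows. We clip each row at its $36$th largest active entry,
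and we weight it by the inverse fourth power of its slack. Every quantity is
then a function of $x$ alone. There are no offsets, scale updates, retired
rows, or epochs, and rounding errors do not pass from one step to the next
(Section~\ref{sec:precision}).

\subsection{Related Work}

Discrepancy walks go back to Bansal \cite{Bansal10} and to Lovett and Meka
\cite{LM}. The weighted Gram matrix, its diagonal terms for large rows, and its
use in counting protected rows are due to Guo, Fang, and Lu \cite{GFLalg}, who
build on the energy barriers of Bansal and Jiang \cite{BJ} and of Guillen and
Kobzar \cite{GK}. Bansal \cite{Bansal26} gives a short account of that framework
in continuous time, mainly for set systems. Akbas and Sra \cite{AS} obtain the
better constant $37.54$ with $\tO(mn+n^4)$ arithmetic operations. They charge
the different losses of dimension to one inertia count, and
Proposition~\ref{prop:step}(ii) is a count of this kind. From Anand and Chen
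\cite{AC} we take the plan of using a potential that needs no eigenvalue gap and
of computing its curvature only polylogarithmically often.

Our other tools also have precedents. Pesenti and Vladu \cite{PV} use
regularized maxima as discrepancy potentials, and Bansal, Laddha, and Vempala
\cite{BLV} use inverse powers of slacks. Treating the largest entries of a
vector in $\ell_1$ and the rest in $\ell_2$ is familiar from Rademacher sums
\cite{MS}. Scaling steps by the distance to the boundary is Dikin's idea
\cite{Dikin}. We evaluate the potential by a variant of the nonlinear power
method \cite{Boyd,BV}, and the analysis of coordinate descent is that of
Leventhal and Lewis \cite{LL}. We prove what we need from each of these.

Nearly linear running times were known for Spencer's theorem \cite{JSS,JRT}, and
for the Koml\'os problem with logarithmic discrepancy \cite{ALS} or discrepancy
$O(\sqrt{\log n})$ \cite{AdenAli}. We know of no earlier one that gives constant
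discrepancy for all Koml\'os inputs.

\subsection{Notation}

Unmarked norms are Euclidean or operator norms, $\preceq$ is the Loewner order,
and $\bD[h]=h^\top\bD h$. Vectors indexed by a subset of $[n]$ are extended by
zeros when needed. Fix a sufficiently large absolute integer $C_0$, and put
\[
 L=C_0\lceil\log_2(2n)\rceil,\qquad
 \delta=L^{-1},\qquad \eta=L^{-2},\qquad \theta=nL^{-9}.
\]
A quantity is \emph{polynomial} if its magnitude is at most $(nL)^{O(1)}$, and
\emph{negligible} if its magnitude is at most $(nL)^{O(1)}2^{-L}$. These
exponents never depend on $C_0$. The choice of $C_0$ therefore makes the
negligible quantities smaller than any prescribed fixed power of $1/(nL)$.

\section{The local-search signing algorithm}

We first define the slacks and the matrix $\bM$, then the potential, and then
the step.

\subsection{The framework from Guo, Fang, and Lu}\label{sec:rows}

Round each entry of $\bA$ toward zero to a multiple of $1/n$. This changes every
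signed row sum by at most $1$ and leaves at most $n^2$ nonzero entries in each
column. Delete the zero rows and append the negative of every other row. We
obtain at most $2n^3$ rows $a_i$, with $|a_{ij}|\le1$ and $\sum_ia_{ij}^2\le2$.
Let $Z$ be $n$ plus the number of their nonzero entries, so $Z=O(\Lin+n)$.

The \emph{active set} of $x\in[-1,1]^n$ is $V(x)=\{j:1-x_j^2>1/n\}$. We seek $x$
with $V(x)=\emptyset$ and $a_i^\top x\le96$ for all $i$. We will analyze a step
by first moving $x$ and then shrinking the active set. For this purpose, call
$(x,V)$ a \emph{state} if $x\in[-1,1]^n$ and $1-x_j^2\ge1/(2n)$ for all
$j\in V$. A point $x$ on its own stands for the state $(x,V(x))$. Write $s=|V|$.

At a state, each row has a vector $b_i\in\R^V$, a \emph{scale} $r_i$, and a
\emph{reserve} $R_i\ge0$. We write $p_{ij}=b_{ij}^2$. Row $i$ is \emph{large} if
$\norm{a_i|_V}>3$, and then $b_i=a_i|_V$, $r_i=3$, and $R_i=54$. For any other
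row, let $\tau_i$ be the $36$th largest of the numbers $|a_{ij}|$, $j\in V$,
with $\tau_i=0$ if $s<36$. The row is \emph{medium} if $\tau_i>0$ and
\emph{completed} if $\tau_i=0$. In both cases, set
\begin{gather}
 b_{ij}=\sgn(a_{ij})\min\{|a_{ij}|,\tau_i\},\qquad r_i=\norm{b_i},\qquad
 G_i=\sum_{j\in V}p_{ij}(1-x_j^2),\notag\\
 R_i=72\tau_i+\sum_{j\in V}(|a_{ij}|-\tau_i)_+\bigl(1-\sgn(a_{ij})x_j\bigr)
       +3\Bigl(r_i+\frac{G_i}{r_i}\Bigr),\label{eq:reserve}
\end{gather}
where the last term is zero for a completed row. The sum charges the clipped
part of each entry at its worst possible value, and $72\tau_i$ pays for future
clipping. The \emph{slack} of any row is
\[
 S_i=96-a_i^\top x-R_i .
\]
The state \emph{has margin $\mu$} if $S_i\ge\mu r_i$ for every $i$.

Suppose $x$ moves by $h\in\R^V$ while $V$ stays fixed. Completed slacks do not
change, and
\begin{equation}\label{eq:motion}
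 S_i(x+h,V)-S_i(x,V)=
 \begin{cases}
  -g_i^\top h&\text{if $i$ is large},\\
  -g_i^\top h+\frac3{r_i}\sum_jp_{ij}h_j^2&\text{if $i$ is medium},
 \end{cases}
\end{equation}
where $g_i=b_i$ for large rows and $g_{ij}=b_{ij}-6p_{ij}x_j/r_i$ for medium
rows. For a medium row, $b_i$ has at least $36$ entries of its maximum
magnitude $\tau_i$. Hence
\begin{equation}\label{eq:spread}
 |b_{ij}|\le r_i/6\quad\text{for medium rows},\qquad
 |g_{ij}|\le2|b_{ij}|\quad\text{for medium and large rows}.
\end{equation}

When all medium slacks are positive, define $\bM=\bW+\bB\in\R^{V\times V}$ by
\begin{equation}\label{eq:M}
 \bW=\sum_{i\text{ medium}}w_i\,p_ip_i^\top,\qquad
 w_i=3\Bigl(\frac{13}{S_i}\Bigr)^4,\qquad
 \bB=\frac13\sum_{i\text{ large}}\diag(p_i).
\end{equation}
Both terms are positive semidefinite and entrywise nonnegative, and
$\bB\preceq\frac23\bI$. A row is \emph{protected} if it is large, or if it is
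medium with $S_i<14r_i$. The \emph{load} of $j\in V$ is
$\lambda_j=\sum_{i\text{ protected}}p_{ij}/r_i^2$.

\subsection{A potential for long steps}\label{sec:potential}

The potential of a state is $\Psi=\Phi+n\ln\Gamma$, where
\begin{equation}\label{eq:potential}
 \Phi=\max_{u\in\R_{\ge0}^V}\Bigl\{\bM[u]+2\cdot\ones^\top u
            -\frac2{2+\delta}\sum_{j\in V}u_j^{2+\delta}\Bigr\},\qquad
 \Gamma=1+\sum_{j\in V}\ln\bigl(2n(1-x_j^2)\bigr).
\end{equation}
The term $\Phi$ controls $\bM$, and $\Gamma$ rewards motion toward the vertices.
We have $\Psi\ge\Phi\ge0$, and $1\le\Gamma\le sL$ when $s\ge1$. Call $x$
\emph{admissible} if it has margin $13$ and $\Psi(x)\le nL$.

\begin{lemma}[Initialization and monotonicity]\label{lem:monotone}
The point $0$ is admissible and has margin $14$. If a state $(x,V)$ has margin
$\mu\ge13$ and $V'\subseteq V$, then $(x,V')$ has margin $\mu$ and
$\Psi(x,V')\le\Psi(x,V)$.
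\end{lemma}

\noindent Appendix~\ref{app:rows} checks this one row at a time. The next lemma
shows why a bound on $\Phi$ is useful.

\begin{lemma}[The maximizer]\label{lem:maximizer}
Let $x$ have margin $13$ and $s\ge1$. The maximum in \eqref{eq:potential} is
attained, and every maximizer $v$ satisfies
\begin{equation}\label{eq:fixed}
 v_j^{1+\delta}=(\bM v)_j+1,\qquad
 \Phi=\sum_j\Bigl(v_j+\frac\delta{2+\delta}v_j^{2+\delta}\Bigr).
\end{equation}
If $x$ is admissible, then $1\le v_j\le nL$, and $\bDelta=\diag(v_j^\delta)$
satisfies $\bM\preceq\bDelta$ and $\bI\preceq\bDelta\preceq1.01\,\bI$. In that
case at most $0.46s$ rows are protected, and at most $0.01s$ coordinates have
load above $46$.
\end{lemma}

\begin{proof}
The objective tends to $-\infty$ at infinity, and its $j$th partial derivative
is positive when $u_j=0$. So the maximum is attained at an interior critical
point. This gives the first identity, and substitution gives the second. For
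admissible $x$ they imply $1\le v_j\le\Phi\le nL$, and we have
$(nL)^\delta\le1.01$. Since $2y_jy_l\le y_j^2v_l/v_j+y_l^2v_j/v_l$,
\[
 \bM[y]\le\sum_jy_j^2\,(\bM v)_j/v_j\le\bDelta[y].
\]
A protected row contributes at least $3(13/14)^4p_{ij}/r_i^2\ge2.2\,p_{ij}/r_i^2$
to $(\bM\ones)_j$. Therefore $\sum_j\lambda_j\le\bM[\ones]/2.2\le0.46s$. Both
counts follow, because each protected row contributes at least $1$ to this sum.
\end{proof}

For the rest of this section, fix an admissible $x$ with $s\ge1$, and put
$t_i=\sqrt{w_i}\,p_i^\top v$ for medium rows. Define diagonal matrices $\bH,\bD$,
and matrices $\bC,\bN$ with one row for each medium $i$, by
\begin{equation}\label{eq:matrices}
\begin{aligned}
 \bH&=(1+\delta/4)\bDelta-\bB,\qquad&
 \bD_{jj}&=\sum_{i\text{ medium}}\frac{12\,t_i^2p_{ij}}{r_iS_i}
           +\frac n{3\Gamma(1-|x_j|)^2},\\
 \bC_{i,:}&=\frac{4t_i}{S_i}\,g_i^\top,&
 \bN_{i,:}&=\sqrt{w_i}\,p_i^\top\bH^{-1/2}.
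\end{aligned}
\end{equation}
Lemma~\ref{lem:maximizer} gives $\bH\succeq\bI/3$ and
$\bH\succeq(1+\delta/4)\bW$. Also $\bN^\top\bN=\bH^{-1/2}\bW\bH^{-1/2}$, while
\eqref{eq:spread} and $S_i\ge13r_i$ give
$\bC_{ij}^2\le64t_i^2p_{ij}/(13r_iS_i)$. Thus
\begin{equation}\label{eq:norms}
 \norm{\bN}^2\le1-\delta/5,\qquad
 \sum_i\bC_{ij}^2\le\frac{16}{39}\bD_{jj}.
\end{equation}
Put $\bP=\bC^\top(\bI-\bN\bN^\top)^{-1}\bC$. Our model for the change in
potential is the quadratic
\begin{align*}
 q(h)&=\ell(h)+(1+2\eta)\bP[h]-(1-2\eta)\bD[h],\\
 \ell(h)&=\sum_{i\text{ medium}}t_i(\bC h)_i
          -\frac n\Gamma\sum_{j\in V}\frac{2x_jh_j}{1-x_j^2}.
\end{align*}
Call $h\in\R^V$ \emph{local} if $|h_j|\le\eta(1-|x_j|)$ for all $j\in V$ and
$|g_i^\top h|\le\eta r_i$ for all medium $i$.

\begin{proposition}[A quadratic bound for a whole step]\label{prop:step}
At an admissible $x$ with $s\ge1$, the following hold.

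\textup{(i)} If $h$ is local, then $(x+h,V)$ is a state with positive medium
slacks, and
\[
 \Psi(x+h,V)\le\Psi(x)+q(h).
\]

\textup{(ii)} We have $\bP[h]\le0.98\,\bD[h]$ on a subspace of $\R^V$ of
dimension at least $0.49s$.
\end{proposition}

\noindent The proof is in Appendix~\ref{app:curvature}.

\subsection{Spectral signing by local search}\label{sec:algorithm}

Let $J\subseteq V$ contain every coordinate of load at most $46$ and none of
load above $47$. The gap lets us choose $J$ from approximate loads. Only
coordinates in $J$ will move. Set $\alpha=L^{-4}\sqrt{n/s}$. The last term of
$\bD_{jj}$ and the bound $\Gamma\le sL$ give
\begin{equation}\label{eq:scale}
 \alpha\bD_{jj}^{-1/2}\le\sqrt{3L}\,L^{-4}(1-|x_j|)\le\tfrac14L^{-3}(1-|x_j|).
\end{equation}
Append to $\bC$ the \emph{penalty row} $\alpha L^{13}g_i^\top/r_i$ for each
protected $i$. Multiply on the right by $\bD^{-1/2}$, keep the columns in $J$,
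and call the result $\hC$. Append the same number of zero rows to $\bN$ to get
$\hN$, and put
\[
 \bQ=\hC^\top(\bI-\hN\hN^\top)^{-1}\hC\succeq0 .
\]
For $\zeta\in\R^J$ and $h=\alpha\bD^{-1/2}\zeta$, these definitions say that
\begin{equation}\label{eq:Q}
 \norm\zeta^2=\alpha^{-2}\bD[h],\qquad
 \bQ[\zeta]=\alpha^{-2}\bP[h]
   +\sum_{i\text{ protected}}\bigl(L^{13}g_i^\top h/r_i\bigr)^2.
\end{equation}
The proposed step is
\begin{equation}\label{eq:proposal}
 h=\alpha\bD^{-1/2}\zeta,\qquad \zeta=(\bI+\bQ)^{-500}\xi,\qquad
 \xi\text{ uniform in }\{-1,1\}^J.
\end{equation}
After $k$ accepted steps we require the margin $\mu_k=13.5-kL^{-11}$. The
algorithm compares potentials through an estimate $\widetilde\Psi$.
Section~\ref{sec:precision} computes one that, at every point of margin $13$
that the algorithm examines, satisfies
\begin{equation}\label{eq:estimate}
 |\widetilde\Psi-\Psi|\le L^{-11}(1+\Psi).
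\end{equation}

\begin{algorithm}[ht]
\caption{Spectral signing by local search}\label{alg:main}
\begin{algorithmic}[1]
\State Form the rows $a_i$ of Section~\ref{sec:rows}. Set $x\gets0$ and $k\gets0$.
\While{$V(x)\ne\emptyset$}
 \State Draw $\xi$, and approximate the step \eqref{eq:proposal} by
        $\widetilde h\in2^{-L}\mathbb Z^{V(x)}$. Put $x'=x+\widetilde h$.
 \If{$x'\in[-1,1]^n$, $x'$ has margin $\mu_{k+1}$, and
      $\widetilde\Psi(x')\le\widetilde\Psi(x)-2\theta$, tested in this order,}
   \State $x\gets x'$ and $k\gets k+1$.
 \EndIf
\EndWhile
\State \Return a vector $\eps\in\{-1,1\}^n$ nearest to $x$.
\end{algorithmic}
\end{algorithm}

\section{Analysis of the walk}

The acceptance test makes this part of the analysis deterministic.

\begin{lemma}[Progress and acceptance]\label{lem:walk}
Assume \eqref{eq:estimate}. Then every iterate is admissible, and at most
$L^{10}$ proposals are accepted. A proposal $\widetilde h$ is accepted whenever
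\begin{equation}\label{eq:good}
 \widetilde h\text{ is local},\qquad
 |g_i^\top\widetilde h|\le L^{-11}r_i\ \text{ for all protected }i,\qquad
 q(\widetilde h)\le-3\theta .
\end{equation}
\end{lemma}

\begin{proof}
The error in \eqref{eq:estimate} is at most $\theta/2$ if $\Psi\le nL$ or
$\widetilde\Psi\le nL$. We show by induction that the $k$th iterate has margin
$\mu_k$ and potential at most $nL-k\theta$. Lemma~\ref{lem:monotone} gives this
for $k=0$. If it holds for $k$, then $\Psi\ge0$ gives $k\le L^{10}$, so
$\mu_{k+1}\ge13$. Both estimates in the next successful test are then accurate
to $\theta/2$, and the potential drops by at least $\theta$.

Now assume \eqref{eq:good}, and apply \eqref{eq:motion} with $V=V(x)$. A
protected slack falls by at most $L^{-11}r_i$. Every other medium slack remains
at least $(14-\eta)r_i$, and completed slacks do not change. So $(x',V)$ has
margin $\mu_{k+1}$. By Proposition~\ref{prop:step}(i), its potential is at most
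$\Psi(x)-3\theta$. Since $V(x')\subseteq V$, Lemma~\ref{lem:monotone} transfers
both facts to $x'$, which therefore passes the test.
\end{proof}

\section{Filtered sign sampling}\label{sec:sampler}

The matrix $(\bI+\bQ)^{-500}$ damps the eigenvectors of $\bQ$ with eigenvalue
above $1$ much more than those with eigenvalue below $0.98$. As a result, the
exact proposal often satisfies \eqref{eq:good} with room to spare.

\begin{theorem}[Sampler guarantee]\label{thm:sampler}
Let $c=2^{-1000}$. At an admissible $x$ with $s\ge1$, with probability at least
$c/4$, the step \eqref{eq:proposal} satisfies
\[
 2h\text{ is local},\qquad
 |g_i^\top h|\le L^{-12}r_i\ \text{ for all protected }i,\qquad
 q(h)\le-4\theta .
\]
\end{theorem}

\begin{proof}
\emph{Curvature.} Inside the subspace of Proposition~\ref{prop:step}(ii), impose
$g_i^\top h=0$ for protected $i$ and $h_j=0$ for $j\notin J$. By
Lemma~\ref{lem:maximizer}, at least $(0.49-0.46-0.01)s=s/50$ dimensions remain.
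By \eqref{eq:Q} and the min-max principle, $\bQ$ has at least $s/50$ eigenvalues
in $[0,0.98]$. Let $Y=\norm\zeta^2-\bQ[\zeta]$. Summing over the eigenvalues
$\kappa$ of $\bQ$ gives
\[
 \E Y=\sum_\kappa\frac{1-\kappa}{(1+\kappa)^{1000}}
 \ge\frac s{50}\cdot\frac{0.02}{1.98^{1000}}-\frac s{2^{999}}\ge2cs,
\]
because $(2/1.98)^{1000}\ge e^{10}>10^4$. Since
$Y\le(\bI+\bQ)[\zeta]\le\norm\xi^2\le s$, we get $\Pr[Y\ge cs]\ge c$. On this
event, \eqref{eq:Q} yields
\[
 q(h)-\ell(h)\le\alpha^2\bigl(-Y+2\eta(\bI+\bQ)[\zeta]\bigr)
 \le-(c-2\eta)nL^{-8}\le-4\theta .
\]

\emph{Size.} Hoeffding's inequality \cite{Hoeffding} states that
$\Pr[|f^\top\xi|>L\norm f]\le2e^{-L^2/2}$ for each fixed vector $f$. Outside an
event of this probability, therefore,
\[
 |f^\top\zeta|\le L\,\norm{(\bI+\bQ)^{-500}f}\le L\norm f .
\]
Apply this to the linear forms $h_j$, and to $g_i^\top h$ for medium $i$. By
\eqref{eq:scale} and $\norm{g_i}\le2r_i$, it shows that $2h$ is local. For
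protected $i$, let $f^\top\zeta=L^{13}g_i^\top h/r_i$. Then $ff^\top\preceq\bQ$
by \eqref{eq:Q}, so
\[
 \norm{(\bI+\bQ)^{-500}f}^2\le\norm{\bQ(\bI+\bQ)^{-1000}}\le1,
\]
and we obtain $|g_i^\top h|\le L^{-12}r_i$. There are at most $5n^3$ forms, so
these bounds fail with total probability at most $c/2$.

\emph{Sign.} The event that $Y\ge cs$ and all the size bounds hold has
probability at least $c/2$. It is invariant under $\xi\mapsto-\xi$, so
$\ell(h)\le0$ on at least half of it.
\end{proof}

\section{Iterative solvers and running time}\label{sec:time}

The algorithm never forms $\bM$, $\bP$, or $\bQ$. The row data take $\tO(Z)$
arithmetic operations to compute, and \eqref{eq:M} multiplies a vector by $\bM$
in $O(Z)$ operations. The matrices $\hC$ and $\hN$ have $O(Z)$ rows, columns, and
nonzero entries, and they take $O(Z)$ operations to form once $v$ is known. It
remains to compute $v$ and to apply $(\bI+\bQ)^{-1}$. In this section a real
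power counts as one operation.

\begin{lemma}[Computing the maximizer]\label{lem:power}
At a point of margin $13$, we have $0\le\ln v_j\le L^2$. The coordinatewise map
$u\mapsto(\bM u+\ones)^{1/(1+\delta)}$ on positive vectors divides
$\max_j|\ln(u_j/v_j)|$ by at least $1+\delta$. In particular $v$ is unique, and
$O(L^2)$ iterations from $u=\ones$ find it with negligible relative error.
\end{lemma}

\begin{proof}
A medium row contributes $w_ip_{ij}r_i^2\le3$ to $(\bM\ones)_j$, so the row sums
of $\bM$ are at most $7n^3$. At the largest coordinate of $v$, \eqref{eq:fixed}
gives $v_j^\delta\le8n^3\le e^L$. Next, suppose that
$e^{-\beta}v\le u\le e^\beta v$ with $\beta\ge0$. Since $\bM$ is nonnegative,
$\bM u+\ones$ is within a factor $e^\beta$ of $\bM v+\ones=v^{1+\delta}$ in every
coordinate. Taking roots proves the contraction.
\end{proof}

\begin{lemma}[Applying the resolvent]\label{lem:solve}
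Let $x$ be admissible with $s\ge1$, and let $f\in\R^J$ have polynomial norm. In
$\tO(Z)$ expected arithmetic operations one can compute $(\bI+\bQ)^{-1}f$ with
negligible error and negligible failure probability.
\end{lemma}

\begin{proof}
\emph{Inner iteration.} Let $\bK=\bI+\hC^\top\hC$ and $d=|J|$. By
\eqref{eq:norms}, \eqref{eq:spread}, \eqref{eq:scale}, and $\lambda_j\le47$,
\[
 \bK\succeq\bI,\qquad
 \bK_{jj}\le2+4\lambda_jL^{26}\alpha^2/\bD_{jj}\le2+12L^{20}\le L^{21}.
\]
To solve $\bK\zeta=f'$, start at $\zeta=0$. Repeatedly choose a uniform $j\in J$
and add $(f'-\bK\zeta)_j/\bK_{jj}$ to $\zeta_j$. On the error
$e=\zeta-\bK^{-1}f'$, this update acts as an orthogonal projection in the inner
product defined by $\bK$. It lowers $\bK[e]$ by $(\bK e)_j^2/\bK_{jj}$, whose
mean is at least
\[
 \frac{\norm{\bK e}^2}{dL^{21}}\ge\frac{\bK[e]}{dL^{21}}.
\]
Initially $\bK[e]\le\norm{f'}^2$. After $3dL^{22}$ updates,
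$\E\,\bK[e]\le2^{-3L}\norm{f'}^2$, so $\norm e\le2^{-L}\norm{f'}$ with
probability at least $1-2^{-L}$. If we store $\hC\zeta$, an update touches only
column $j$ of $\hC$ and has expected cost $O(Z/d)$. The solve therefore costs
$\tO(Z)$.

\emph{Outer iteration.} Starting from $y=0$, repeat
\[
 \zeta\gets\bK^{-1}(f-\hC^\top\hN y),\qquad y\gets\hN^\top(\hC\zeta+\hN y).
\]
This is an affine map of $y$. Its linear part is
\[
 \hN^\top(\bI-\hC\bK^{-1}\hC^\top)\hN=\hN^\top(\bI+\hC\hC^\top)^{-1}\hN,
\]
which has norm at most $1-\delta/5$ by \eqref{eq:norms}. At the fixed point,
$z=\hC\zeta+\hN y$ satisfies $(\bI-\hN\hN^\top)z=\hC\zeta$ and
$\zeta+\hC^\top z=f$. Hence $(\bI+\bQ)\zeta=f$, and $y=\hN^\top z$ has
polynomial norm. If all inner solves succeed, each round contracts the distance
to the fixed point and adds a negligible error. So $O(L^2)$ rounds suffice.
\end{proof}

\section{Finite-bit Implementation}\label{sec:precision}

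Only $x\in2^{-L}\mathbb Z^n$ and the counter $k$ survive a pass through the
loop. It is therefore enough to control the rounding errors within one pass.

\begin{proposition}[One pass in finite precision]\label{prop:finite}
Let $x\in2^{-L}\mathbb Z^n$ be admissible with $s\ge1$, and let $k\le L^{10}$.
One pass through the loop can be carried out in $\tO(Z)$ expected bit operations
so that the cube and margin tests are exact and \eqref{eq:estimate} holds. For
each $\xi$, the error $\norm{\widetilde h-h}$ is negligible except with
negligible probability.
\end{proposition}

\begin{proof}
\emph{Exact decisions.} At a grid point of the cube, we compute $V$, the row
classes, $\tau_i$, $b_i$, $r_i^2$, and $G_i$ exactly with $O(L)$-bit rationals.
The same holds for large and completed slacks. A medium slack has the form
$\beta-3(r_i+G_i/r_i)$ with $\beta$ such a rational. The inequality
$S_i\ge\mu r_i$ reads $\beta r_i\ge(3+\mu)r_i^2+3G_i$, which we decide by checking
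the sign of $\beta$ and squaring. This also identifies the protected rows.

\emph{The potential.} At a point of margin $13$, all large and medium rows and
all active coordinates satisfy
\begin{equation}\label{eq:ranges}
 1/n\le r_i\le3,\qquad 13/n\le S_i\le96+n,\qquad 1-|x_j|\ge1/(2n).
\end{equation}
We can thus compute $g_i$, $\lambda_j$, and $\ln\Gamma$ with negligible error, and
$w_i$ with negligible relative error. The iteration of Lemma~\ref{lem:power}
involves only nonnegative terms, and its iterates lie in $[1,e^{O(L^2)}]$. With
$O(L^2)$-bit numbers, each round adds a negligible relative error, which later
rounds contract. Formula~\eqref{eq:fixed} now gives $\Phi$ with negligible
relative error, and \eqref{eq:estimate} follows. Each arithmetic operation,
power, or logarithm costs $L^{O(1)}$ bit operations at this precision.

\emph{The matrices.} At the admissible point $x$ we also have
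\begin{equation}\label{eq:ranges2}
 1\le v_j\le nL,\qquad \bH\succeq\bI/3,\qquad \bD\succeq\bI/(3L),\qquad
 \norm{(\bI-\bN\bN^\top)^{-1}}\le5L .
\end{equation}
By \eqref{eq:ranges} and \eqref{eq:ranges2}, the nonzero entries of
$\alpha\bD^{-1/2}$, $\hC$, and $\hN$ are polynomial, and we can approximate them
by multiples of $2^{-L}$ with negligible error. This changes $\bQ$, and hence
$(\bI+\bQ)^{-1}$, negligibly. The proof of Lemma~\ref{lem:solve} applies to the
rounded matrices, with $\delta/6$ in place of $\delta/5$.

\emph{The solves.} In the inner iteration, draw each index by rejection
sampling, round each increment to a multiple of $2^{-L}$, and store $\hC\zeta$
exactly. Exact updates are nonexpansive in the norm defined by $\bK$. The
rounding errors of the polynomially many updates therefore only add, and their
sum is negligible. For the same reason, even a failed inner solve returns a
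vector of norm at most $2\norm{f'}+1$. All numbers in the $O(L^2)$ outer rounds
thus have $L^{O(1)}$ bits, whatever the random choices. Rounding the vectors in
each outer round adds one more negligible error to a contraction. Finally,
$\norm{(\bI+\bQ)^{-1}}\le1$, so the errors of the $500$ solves in
\eqref{eq:proposal} also only add.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rounding an input entry is a division whose quotient has $O(L)$ bits. Forming
the rows $a_i$, listed by row and by column, thus costs $\tO(\Lin+n)$ bit
operations. Lemma~\ref{lem:walk} and Proposition~\ref{prop:finite}, applied
inductively to successive passes, show that every iterate is admissible.

Consider one pass, conditioned on everything before it. With probability at
least $c/8$, the conclusion of Theorem~\ref{thm:sampler} holds and
$\norm{\widetilde h-h}$ is negligible. By \eqref{eq:ranges} and
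\eqref{eq:ranges2}, the vectors $g_i$ and the coefficients of $q$ are polynomial,
and each inequality in Theorem~\ref{thm:sampler} improves on its counterpart in
\eqref{eq:good} by an inverse-polynomial amount. Hence $\widetilde h$ satisfies
\eqref{eq:good} and is accepted. At most $L^{10}$ proposals are ever accepted,
so the expected number of passes is at most $8L^{10}/c$. Each pass has
conditional expected cost $\tO(Z)$, and the total is $\tO(\Lin+n)$.

When the loop ends, all slacks are nonnegative, so $a_i^\top x\le96$ for every
$i$. Since $V(x)$ is empty, $\norm{\eps-x}_1\le\sum_j(1-x_j^2)\le1$, and so
$a_i^\top\eps\le97$. The rows occur with both signs, and rounding the input
changed each row sum by at most $1$. Therefore $\norm{\bA\eps}_\infty\le98$.
\end{proof}

\section*{AI Disclosure}

This paper was written by an AI model. Its proofs have not been formally
verified.

\begin{thebibliography}{99}
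\small

\bibitem{AdenAli} I.~Aden-Ali. Optimal online discrepancy minimization in linear
time. arXiv:2607.04388, 2026.

\bibitem{AS} E.~Akbas and S.~Sra. Tighter bounds on Koml\'os discrepancy:
existence and algorithmic results. arXiv:2609.27172, 2026.

\bibitem{ALS} R.~Alweiss, Y.~P. Liu, and M.~Sawhney. Discrepancy minimization via
a self-balancing walk. In \emph{STOC}, 2021.

\bibitem{AC} E.~Anand and P.~Chen. The Koml\'os problem in matrix-multiplication
time. arXiv:2610.20995, 2026.

\bibitem{Bana} W.~Banaszczyk. Balancing vectors and Gaussian measures of
$n$-dimensional convex bodies. \emph{Random Structures Algorithms}, 12, 1998.

\bibitem{Bansal10} N.~Bansal. Constructive algorithms for discrepancy
minimization. In \emph{FOCS}, 2010.

\bibitem{Bansal26} N.~Bansal. On the Guo--Fang--Lu algorithm for Koml\'os
discrepancy. arXiv:2609.33215, 2026.

\bibitem{BJ} N.~Bansal and H.~Jiang. Decoupling via affine spectral-independence:
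Beck--Fiala and Koml\'os bounds beyond Banaszczyk. In \emph{STOC}, 2026.

\bibitem{BLV} N.~Bansal, A.~Laddha, and S.~S. Vempala. A unified approach to
discrepancy minimization. arXiv:2205.01023, 2022.

\bibitem{BF} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete
Appl. Math.}, 3, 1981.

\bibitem{BV} A.~Bhaskara and A.~Vijayaraghavan. Approximating matrix $p$-norms.
In \emph{SODA}, 2011.

\bibitem{Boyd} D.~W. Boyd. The power method for $\ell^p$ norms. \emph{Linear
Algebra Appl.}, 9, 1974.

\bibitem{Dikin} I.~I. Dikin. Iterative solution of problems of linear and
quadratic programming. \emph{Soviet Math. Dokl.}, 8, 1967.

\bibitem{GK} N.~Guillen and V.~A. Kobzar. The Koml\'os conjecture for complex
discrepancy. arXiv:2609.15071, 2026.

\bibitem{GFLexist} S.~Guo, E.~X. Fang, and J.~Lu. Vector balancing via
directional total variation. arXiv:2609.11189, 2026.

\bibitem{GFLalg} S.~Guo, E.~X. Fang, and J.~Lu. Vector balancing in polynomial
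time. arXiv:2609.23540, 2026.

\bibitem{Hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded
random variables. \emph{J. Amer. Statist. Assoc.}, 58, 1963.

\bibitem{JSS} V.~Jain, A.~Sah, and M.~Sawhney. Spencer's theorem in nearly
input-sparsity time. arXiv:2206.04549, 2022.

\bibitem{JRT} A.~Jambulapati, V.~Reis, and K.~Tian. Linear-sized sparsifiers via
near-linear time discrepancy theory. arXiv:2305.08434, 2023.

\bibitem{KL} S.~R. Karingula and S.~Lovett. An elementary proof of the Koml\'os
conjecture. arXiv:2609.20979, 2026.

\bibitem{LL} D.~Leventhal and A.~S. Lewis. Randomized methods for linear
constraints: convergence rates and conditioning. \emph{Math. Oper. Res.}, 35,
2010.

\bibitem{Li} Li. Preprint on spectral signing, 2026. Cited as described in
\cite{AS,AC}.

\bibitem{LM} S.~Lovett and R.~Meka. Constructive discrepancy minimization by
walking on the edges. \emph{SIAM J. Comput.}, 44, 2015.

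\bibitem{MS} S.~J. Montgomery-Smith. The distribution of Rademacher sums.
\emph{Proc. Amer. Math. Soc.}, 109, 1990.

\bibitem{PV} L.~Pesenti and A.~Vladu. Discrepancy minimization via
regularization. arXiv:2211.05509, 2022.

\end{thebibliography}

\appendix

\section{Row slacks and monotonicity}\label{app:rows}

\begin{proof}[Proof of Lemma~\ref{lem:monotone}]
\emph{Two bounds.} Suppose row $i$ is not large. The first two terms of
\eqref{eq:reserve} total at most twice the sum of the $36$ largest $|a_{ij}|$
with $j\in V$, or of all of them if $s<36$. By Cauchy--Schwarz, they total at
most $12\norm{a_i|_V}\le36$. Since $G_i\le r_i^2$, the last term is at most
$6r_i\le18$. So every row has $r_i\le3$ and $R_i\le54$. Next, a medium row with
$S_i\ge39$ has $w_i\le1/27$, and Cauchy--Schwarz gives
\begin{equation}\label{eq:deposit}
 w_i(p_i^\top u)^2\le\frac{r_i^2}{27}\sum_jp_{ij}u_j^2
 \le\frac13\sum_ja_{ij}^2u_j^2 .
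\end{equation}

\emph{Initialization.} At $x=0$ we have $S_i\ge42\ge14r_i$, so
\eqref{eq:deposit} gives $\bM\preceq\frac23\bI$. The scalar function
$\frac23u^2+2u-\frac2{2+\delta}u^{2+\delta}$ is at most $3$ on $[0,1]$, and at
most $2u-u^2/5\le5$ for $u\ge1$. Hence $\Psi(0)\le5n+n\ln(nL)\le nL$.

\emph{Margins.} Let primes denote values at $(x,V')$. We claim that $r_i'\le r_i$
and $R_i'\le R_i$, so that $S_i'\ge S_i$ and the margin is preserved. For a row
that is large at $(x,V)$, this follows from the bounds above. For any other row,
$\tau_i'\le\tau_i$, so $p_{ij}'\le p_{ij}$ on $V'$, $r_i'\le r_i$, and
$G_i'\le G_i$. Write $f_V(\tau_i)$ for the sum of the first two terms of
\eqref{eq:reserve}. At most $35$ of the $|a_{ij}|$ with $j\in V'$ exceed
$\tau_i'$, so $f_{V'}$ has slope at least $72-2\cdot35>0$ on $[\tau_i',\infty)$.
Thus
\[
 f_{V'}(\tau_i')\le f_{V'}(\tau_i)\le f_V(\tau_i).
\]
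If $r_i'=0$, the last term of $R_i'$ vanishes. Otherwise we use that $r+G_i'/r$
is nondecreasing for $r\ge r_i'\ge\sqrt{G_i'}$, which gives
$r_i'+G_i'/r_i'\le r_i+G_i/r_i$. This proves the claim.

\emph{The potential.} Let $u\ge0$ be supported on $V'$. We compare the
contributions of a row to $\bM'[u]$ and $\bM[u]$. They are equal if the row stays
large. If it stays medium, neither $w_i$ nor $p_i^\top u$ increases. If it
passes from large to medium, then $S_i'\ge S_i\ge39$ and \eqref{eq:deposit}
applies. If it ends up completed, it contributes nothing to $\bM'$. So
$\bM'[u]\le\bM[u]$, and hence $\Phi'\le\Phi$. Finally $\Gamma'\le\Gamma$, because
the terms removed from $\Gamma$ are nonnegative.
\end{proof}

\section{Curvature}\label{app:curvature}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Both parts use the identity
\begin{equation}\label{eq:schur}
 \bP[h]=\max_{y\in\R^V}\bigl\{\norm{\bC h+\bN y}^2-\norm y^2\bigr\}.
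\end{equation}
To see it, put $z=(\bI-\bN\bN^\top)^{-1}\bC h$ and $y(h)=\bN^\top z$, so that
$\bC h+\bN y(h)=z$. The objective is concave in $y$ by \eqref{eq:norms}. Its
gradient vanishes at $y(h)$, where its value is
$\norm z^2-\norm{\bN^\top z}^2=\bP[h]$.

\emph{Part \textup{(i)}: the rows.} Let $h$ be local, and take any $u=v+y\ge0$.
For a medium row, omit the index $i$ and put
\[
 \sigma=\frac{4g^\top h}S,\qquad \pi=\frac{12}{rS}\sum_jp_jh_j^2,\qquad
 \rho=\sigma-\pi,\qquad \beta=\sqrt w\,p^\top y .
\]
Since $S\ge13r$, we have $|\sigma|\le\eta/3$ and $0\le\pi\le\eta^2$. By
\eqref{eq:motion}, the new slack is $S(1-\rho/4)>0$. Because
$(1-\rho/4)^4\ge1-\rho$, the new weight $w^+$ is at most $w/(1-\rho)$. Completing
a square gives
\[
 w^+(p^\top u)^2\le\frac{(t+\beta)^2}{1-\rho}
 =t^2+2t\beta+\rho t^2+\frac{(\beta+\rho t)^2}{1-\rho}.
\]
In the last term, use
\[
 (\beta+\rho t)^2\le(1+\eta)(\beta+\sigma t)^2+(1+\eta^{-1})\pi^2t^2
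 \le(1+\eta)\bigl((\beta+\sigma t)^2+\eta\pi t^2\bigr)
\]
and $(1+\eta)/(1-\rho)\le1+2\eta\le2$. We obtain
\begin{equation}\label{eq:row}
 w^+(p^\top u)^2\le t^2+2t\beta+\sigma t^2-(1-2\eta)\pi t^2
                  +(1+2\eta)(\beta+\sigma t)^2 .
\end{equation}

\emph{The regularizer.} Let $\varphi(u)=\frac2{2+\delta}u^{2+\delta}$. Since
$u_j\ge0$, we have $v_j+\gamma y_j\ge(1-\gamma)v_j$ for $\gamma\in[0,1]$.
Taylor's formula therefore gives
\begin{align}
 \varphi(u_j)-\varphi(v_j)-2v_j^{1+\delta}y_j
 &=2(1+\delta)y_j^2\int_0^1(1-\gamma)(v_j+\gamma y_j)^\delta\,d\gamma\notag\\
 &\ge\frac{2+2\delta}{2+\delta}\,v_j^\delta y_j^2
 \ge(1+\delta/3)\,v_j^\delta y_j^2.\label{eq:regularizer}
\end{align}
This holds for every $u\ge0$, so we need not know how the maximizer moves.

\emph{Summing.} Insert \eqref{eq:row} and \eqref{eq:regularizer} into the
objective that defines $\Phi(x+h,V)$, noting that $\bB$ is unchanged. We have
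$\sum_it_i^2=\bW[v]$, $\sum_it_i\beta_i=y^\top\bW v$, and
$\beta_i+\sigma_it_i=(\bC h+\bN\bH^{1/2}y)_i$. Outside the squares, the terms
linear in $y$ total $2y^\top(\bM v+\ones-v^{1+\delta})$, which is zero by
\eqref{eq:fixed}. So the objective at $u$ is at most
\begin{multline*}
 \Phi(x)+\sum_i\sigma_it_i^2-(1-2\eta)\sum_i\pi_it_i^2\\
 +(1+2\eta)\norm{\bC h+\bN\bH^{1/2}y}^2-\bigl((1+\delta/3)\bDelta-\bB\bigr)[y].
\end{multline*}
Since $(1+2\eta)(1+\delta/4)\le1+\delta/3$, we have
$(1+\delta/3)\bDelta-\bB\succeq(1+2\eta)\bH$. By \eqref{eq:schur}, the last two
terms total at most $(1+2\eta)\bP[h]$. Maximizing over $u$ gives
\begin{equation}\label{eq:Phi}
 \Phi(x+h,V)-\Phi(x)\le\sum_it_i(\bC h)_i-(1-2\eta)\sum_i\pi_it_i^2
 +(1+2\eta)\bP[h].
\end{equation}

\emph{The coordinates.} The step multiplies $1-x_j^2$ by
$\bigl(1+\frac{h_j}{1+x_j}\bigr)\bigl(1-\frac{h_j}{1-x_j}\bigr)\ge(1-\eta)^2\ge\frac12$,
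so $(x+h,V)$ is a state. Apply $\ln(1+\gamma)\le\gamma-\gamma^2/3$, valid for
$|\gamma|\le1/2$, to both factors. By concavity of the logarithm, the change in
$n\ln\Gamma$ is at most
\[
 \frac n\Gamma\bigl(\Gamma(x+h,V)-\Gamma\bigr)
 \le-\frac n\Gamma\sum_{j\in V}
   \Bigl(\frac{2x_jh_j}{1-x_j^2}+\frac{h_j^2}{3(1-|x_j|)^2}\Bigr).
\]
Add this to \eqref{eq:Phi}. The linear terms make up $\ell(h)$, and
\eqref{eq:matrices} says that
\[
 \bD[h]=\sum_i\pi_it_i^2+\frac n{3\Gamma}\sum_{j\in V}\frac{h_j^2}{(1-|x_j|)^2}.
\]
This proves (i).

\emph{Part \textup{(ii)}.} By \eqref{eq:spread}, $\norm{p_i}^2\le r_i^4/36$ for
medium rows. Since $\bH\succeq\bI/3$ and $\bW\preceq1.01\,\bI$,
\[
 \norm{\bN}_F^2\le3\tr\bW\le\frac1{12}\sum_iw_ir_i^4=\frac{\bW[\ones]}{12}
 \le0.09s .
\]
Let $\bT=\bigl[\,\bC(0.98\bD)^{-1/2}\ \ \bN\,\bigr]$. By \eqref{eq:norms},
$\norm{\bT}_F^2\le\frac{16}{39\cdot0.98}s+0.09s\le0.51s$. Let $U$ be the span of
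the eigenvectors of $\bP-0.98\bD$ with positive eigenvalues. The vectors
$f=\bigl((0.98\bD)^{1/2}h,\,y(h)\bigr)$ with $h\in U$ form a subspace of the same
dimension. For $h\ne0$, \eqref{eq:schur} gives
\[
 \norm{\bT f}^2-\norm f^2=\bP[h]-0.98\,\bD[h]>0 .
\]
So $\bT$ has at least $\dim U$ singular values above $1$, and
$\dim U\le\norm{\bT}_F^2\le0.51s$. The subspace $U^\perp$ has the required
properties.
\end{proof}

\end{document}
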